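# Multi-threshold Accelerated Failure Time Model with Known Inspection Times: Nearly Instance-Optimal Inference for Csörgő–Révész Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The segmented accelerated failure time (AFT) model is studied when independent failure times are interval censored by an arbitrary known schedule of $N$ inspections in total. A two-stage procedure gives a confidence set for the number of thresholds, their locations and the regression coefficients. The set is valid in finite samples for all error distributions.

Suppose in addition that the errors in the different regimes agree up to location and scale and satisfy the Csörgő–Révész condition, as log-concave and Student errors do. Then, with high probability, the set excludes every parameter value whose squared Hellinger distance from the truth, minimized over error distributions, exceeds a multiple of $d\log N$. Here $d$ counts the parameters of the true and the candidate models. No set that is valid for all error distributions can reliably exclude a value for which this distance is a small constant. These results need no condition on the covariates, the jump sizes or the spacing of the thresholds. Neither the logarithm nor either condition on the errors can simply be dropped. The procedure is theoretical and has not been implemented.

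## 1. Introduction

Clinical investigators often suspect that the effects of risk factors change when a biomarker passes certain levels. A threshold regression model (Hansen, 2000) turns this into three questions: how many levels there are, where they lie, and what the effects are between them. In many studies the failure is detected only at scheduled inspections, so the questions have to be answered from interval-censored data.

Much is known for uncensored responses. Frick, Munk and Sieling (2014) fit the fewest change points accepted by a multiscale test. Fryzlewicz (2024) finds intervals that must contain a change in a linear model. Cui et al. (2025) and Hore and Ramdas (2026) give distribution-free guarantees based on exchangeability. Verzelen et al. (2023) determine the optimal rates for changes in a mean.

For right-censored responses, a single threshold was studied by Pons (2003) and Kosorok and Song (2007). Li and Jin (2018) introduced the AFT model with an unknown number of thresholds and gave consistency results for a procedure based on Kaplan–Meier weights. They left interval censoring open. The closest work that we know concerns one threshold and one binary observation per subject (Lee and Seo, 2008; Song, Kosorok and Fine, 2009), or regression without thresholds (Rabinowitz, Tsiatis and Aragon, 1995; Groeneboom and Hendrickx, 2018). That work is asymptotic.

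No single rate can describe the interval-censored problem. Section 4 gives one design in which about $\kappa^{-2}$ subjects reveal a jump of size $\kappa$, one in which about $\kappa^{-1}$ are enough, and one in which no number is enough. We therefore compare a procedure with the best that can be done for the actual design and the actual error law.

For a candidate $\theta$, consisting of thresholds and coefficients, let $D(\theta)$ be its squared Hellinger distance from the truth, summed over subjects and minimized over error distributions. Le Cam's two-point argument shows that no valid test can reliably reject $\theta$ when $D(\theta)$ is small, even if the test is designed with knowledge of the truth. We prove a converse. If the schedule is known and the errors have a common Csörgő–Révész shape, a single procedure rejects every $\theta$ with
$$D(\theta)\ \gtrsim\ (\text{number of parameters})\times\log N .$$
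The implied constant depends only on the Csörgő–Révész constant and the level, and the procedure does not need to know the former.

General Hellinger methods (Le Cam, 1973; Birgé, 1983; Baraud, Birgé and Sart, 2017), applied directly, also pay for estimating the error law. That cost is a power of the sample size. Two-point bounds have recently been attained adaptively, or nearly so, in location problems by Compton and Valiant (2025) and Wang and Gao (2026), and in regression by Compton and Schramm (2026). Those adaptive results concern uncensored data and symmetric log-concave errors, or mixtures of them. Polyanskiy and Wu (2019) obtain worst-case two-point characterizations for linear functionals under interval censoring, without covariates.

Our main observation is that $D$ changes by at most a constant factor when the error law is replaced by another one with roughly the same quantiles. This holds for every inspection schedule and follows from Hardy's inequality. The error law therefore has to be guessed only crudely, and polynomially many guesses suffice. Each guess is a convex set, to which the tests of Goldenshluger, Juditsky and Nemirovski (2015) apply. Two ingredients have precedents. Wang and Gao (2026) describe Hellinger distances between translates by dyadic quantiles, and Hardy-type averaging operators appear in the information calculations of Efron and Johnstone (1990).

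Section 2 describes the model and the procedure. Section 3 states the theorems, Section 4 works out examples, and Section 5 discusses extensions and limits. The proofs are in the appendices.

An interval is a nonempty set of consecutive subjects, $\sharp A$ is the size of $A$, and $\|\cdot\|$ is the Euclidean norm. For probability vectors, $h^2(a,b)=\frac12\sum_k(\sqrt{a_k}-\sqrt{b_k})^2$, and TV is the total variation distance. Thus $h^2\le \mathrm{TV}\le\sqrt2\,h$. Constants $c,C,C_0,C_1$ are positive and absolute unless stated otherwise.

## 2. Methodology for multiple thresholds under interval censoring

Number the $n\ge2$ subjects in increasing order of the threshold variable $Z_i$. Subject $i$ has covariates $x_i\in\mathbb R^p$, $p\ge1$, which may include $Z_i$. The log failure times follow
$$T_i=x_i^\top\beta_j^*+\varepsilon_i,\qquad \varepsilon_i\sim F_j,\qquad\text{if } a_{j-1}<Z_i\le a_j,\quad j=1,\dots,s+1, \tag{2.1}$$
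where $a_0=-\infty$ and $a_{s+1}=\infty$. The intercept is absorbed in $F_j$, so a change in intercept or scale also counts as a threshold. The data depend on $a_j$ only through $t_j=\sharp\{i:Z_i\le a_j\}$, which we also call a threshold. We say that $t$ lies *inside* an interval $I$ if $t,t+1\in I$.

Subject $i$ has log inspection times $c_{i1}<\dots<c_{iK_i}$, with $K_i\ge1$. We observe the index $J_i$ for which $c_{i,J_i-1}<T_i\le c_{iJ_i}$, where $c_{i0}=-\infty$ and $c_{i,K_i+1}=\infty$. Put $N=\sum_iK_i$. This covers current status data, repeated visits and grouped data. It also covers times recorded to the day and right censored at a known closing date. We condition on the *design* $(x_i,Z_i,c_{ik})$.

An *array* on $I$ is a collection $u=(u_{ik})_{i\in I,\,k\le K_i}$ with $0\le u_{i1}\le\dots\le u_{iK_i}\le1$. Its row $u_i$ gives $J_i$ the probabilities $P_{ik}(u)=u_{ik}-u_{i,k-1}$, where $u_{i0}=0$ and $u_{i,K_i+1}=1$. Write $h(u_i,v_i)$ for the Hellinger distance between two such laws, and put
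$$H^2(u,v)=\sum_{i\in I}h^2(u_i,v_i).$$
Then $H$ is a metric and $H^2$ is jointly convex. Distances to and between sets are infima. The true array is $u^*_{ik}=P(T_i\le c_{ik})$, and $u_I^*$ is its restriction to $I$.

The arrays compatible with coefficient $\beta$ and no threshold inside $I$ form the set
$$\mathcal N(I,\beta)=\big\{(G(c_{ik}-x_i^\top\beta))_{i\in I,k}:\ G\text{ any distribution function}\big\}.$$
Equivalently, $v\in\mathcal N(I,\beta)$ if $v_{ik}\le v_{i'k'}$ whenever $c_{ik}-x_i^\top\beta\le c_{i'k'}-x_{i'}^\top\beta$. This set is compact and convex. It is mapped into itself when a nondecreasing function $[0,1]\to[0,1]$ is applied to every entry.

We use a standard consequence of Sauer's lemma: $m$ affine inequalities on $\mathbb R^d$ have at most $(m+1)^d$ patterns of truth values. Hence there are at most
$$M=n^2N^{2p}$$
distinct pairs $(I,\mathcal N(I,\beta))$.

A candidate $\theta$ is a partition of the subjects into $s(\theta)+1$ intervals $I_j$, with a coefficient $\beta_j$ for each. Let $\mathcal N(\theta)=\prod_j\mathcal N(I_j,\beta_j)$, and define
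$$D(I,\beta)=H^2\big(u_I^*,\mathcal N(I,\beta)\big),\qquad D(\theta)=\sum_jD(I_j,\beta_j). \tag{2.2}$$

### 2.1. The Covering Stage

Let $\gamma\ge1$ be an integer. A continuous distribution function $F$ belongs to $\mathrm{CR}(\gamma)$ if it has a positive, locally absolutely continuous density $f$ on $\{0<F<1\}$ and
$$F(1-F)\,|f'|\le\gamma f^2\quad\text{a.e. there}. \tag{2.3}$$
This is the condition of Csörgő and Révész (1978).

For $0\le m<\sharp I$, let $\mathcal Z(I,m)$ consist of all collections
$$z_{ik}=(c_{ik}-x_i^\top\beta_j-\mu_j)/\sigma_j,\qquad i\in I_j,$$
where $I_1,\dots,I_{m+1}$ is any partition of $I$ into intervals and $\sigma_j>0$. Put
$$\mathcal M(I,m,\gamma)=\{(F(z_{ik})):z\in\mathcal Z(I,m),\ F\in \mathrm{CR}(\gamma)\}.$$
The first stage approximates this class by finitely many convex sets. It uses only the design.

Fix $\gamma\le N$. Let $\Lambda(y)=(1+e^{-y/\gamma})^{-1}$ and $L=\lceil\gamma\log N\rceil+1$. A *skeleton* is a sequence $q_{-L}<\dots<q_L$ with $q_0=0$ for which there are integers $\tau_l$ such that
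$$\tau_0=-4,\quad|\tau_{l+1}-\tau_l|\le3,\quad q_l\in2^{\tau_l}\mathbb Z,\quad d_l:=q_{l+1}-q_l\le1000\cdot2^{\min(\tau_l,\tau_{l+1})}. \tag{2.4}$$
It is a rough guess of the quantiles of $F$ at the levels $\Lambda(l)$.

Let $\mathcal F(q)$ be the set of functions $F$ on $[q_{-L},q_L]$ that have an absolutely continuous derivative $f$ and satisfy
$$\Lambda(l-1)\le F(q_l)\le\Lambda(l)\qquad\text{for all } l, \tag{2.5}$$
$$\Lambda'(l)/50\le d_lf\le50\Lambda'(l),\qquad d_l|f'|\le17f\qquad\text{a.e. on each }[q_l,q_{l+1}]. \tag{2.6}$$
This set is convex. Skeletons for which it is empty are discarded.

Divide each $[q_l,q_{l+1}]$ into $13N$ equal parts. Let $[z]$ be the largest point of the resulting grid not exceeding $z$, or $q_{-L}$ if there is none. A *patch of type $(m,\gamma)$* is the closure of
$$\{(F([z_{ik}])):F\in\mathcal F(q)\}$$
for one skeleton $q$ and one $z\in\mathcal Z(I,m)$. It is a compact convex set of arrays. The collection $\mathcal P(I,m,\gamma)$ of these patches is finite by Lemma A.3.

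### 2.2. The Testing Stage

Take a patch $\mathcal U$ and a set $\mathcal N=\mathcal N(I,\beta)$. Put $\Delta=H(\mathcal U,\mathcal N)$, and let $\mathcal U^+$ be the set of arrays $u$ with $H(u,\mathcal U)\le\Delta/2$. For real scores $\phi=(\phi_{ik})$ define
$$\Phi(\phi;u,v)=\sum_{i\in I}\Big\{\log\sum_kP_{ik}(u)e^{-\phi_{ik}}+\log\sum_kP_{ik}(v)e^{\phi_{ik}}\Big\}.$$
Choose $\phi$ so that
$$\max_{u\in\mathcal U^+,\,v\in\mathcal N}\Phi(\phi;u,v)\le1-\Delta^2/2. \tag{2.7}$$
Lemma A.4 shows that this is possible. Let $E_v$ denote expectation for independent $J_i$ with array $v$, and set
$$S_{\mathcal U,\mathcal N}=\frac{\exp(\sum_{i\in I}\phi_{iJ_i})}{\max_{v\in\mathcal N}E_v\exp(\sum_{i\in I}\phi_{iJ_i})}.$$
Average these statistics over patches:
$$S(I,\beta)=\frac1{nN}\sum_{m=0}^{\sharp I-1}\sum_{\gamma=1}^N\frac1{\sharp\mathcal P(I,m,\gamma)}\sum_{\mathcal U\in\mathcal P(I,m,\gamma)}S_{\mathcal U,\mathcal N(I,\beta)}. \tag{2.8}$$

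Given $\alpha\in(0,1)$, *reject* $(I,\beta)$ if $S(I',\beta)\ge M/\alpha$ for some interval $I'\subseteq I$. The confidence set $\hat{\mathcal C}$ consists of the candidates none of whose pairs $(I_j,\beta_j)$ is rejected. The estimator $\hat\theta$ is any member of $\hat{\mathcal C}$ with the fewest thresholds, as in Frick, Munk and Sieling (2014). Its thresholds are denoted $\hat t_1<\dots<\hat t_{\hat s}$.

### 2.3. Remarks

The level $\alpha$ is the only tuning parameter. The set $\hat{\mathcal C}$ is never empty: for a single subject, $\mathcal N$ contains every array, so $S\le1$. Since acceptance passes to subintervals, $\hat\theta$ can be found by extending intervals greedily from the left.

> **Algorithm 1.**
>
> *Covering stage*
> 1. For each interval $I$, list the patches and the distinct sets $\mathcal N(I,\beta)$.
>
> *Testing stage*
>
> 2. For each patch and each such set, find scores satisfying (2.7).
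> 3. Compute (2.8) and record the rejected pairs.
> 4. Return $\hat{\mathcal C}$ and $\hat\theta$.

## 3. Finite-sample theory

The following assumption is in force throughout.

**(A1)** Given the design, $T_1,\dots,T_n$ are independent. All the $c_{ik}$ are known, including those scheduled after the failure.

Model (2.1) is understood conditionally on the design, so the schedule may depend on the covariates and on $Z$ in any way. The first theorem does not require (2.1). Define
$$r(I)=\min_{m,\gamma}\ \gamma^2\Big[H^2\big(u_I^*,\mathcal M(I,m,\gamma)\big)+\{\gamma+(m+1)p\}\log N+\log\frac1\alpha\Big],$$
where the minimum is over integers $0\le m<\sharp I$ and $\gamma\ge1$.

**Theorem 3.1.** *Assume (A1). There is an absolute constant $C_0$ such that each of the following holds with probability at least $1-\alpha$.*

1. *No pair with $D(I,\beta)=0$ is rejected.*
2. *Every pair with $D(I,\beta)>C_0\,r(I)$ is rejected.*

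Call a confidence set $\mathcal C$ *honest* if $P_u(\theta\in\mathcal C)\ge1-\alpha$ for all $\theta$ and all $u\in\mathcal N(\theta)$. By part 1, $\hat{\mathcal C}$ is honest. In particular, $\hat s$ is a lower confidence bound for $s$ under (2.1), whatever the $F_j$ are.

The approximation term in $r(I)$ can be made zero under the next assumption.

**(A2)** Model (2.1) holds with $F_j(t)=F((t-\mu_j)/\sigma_j)$ for some $F\in\mathrm{CR}(\gamma)$. All of $F,\gamma,\mu_j,\sigma_j$ are unknown.

Log-concave densities satisfy (2.3) with $\gamma=1$, because $F$ and $1-F$ are then log-concave (see Dümbgen, Kolesnyk and Wilke, 2017). This includes the errors of the Weibull, log-normal and log-logistic models, and also uniform and exponential errors. Student laws and finite normal mixtures satisfy (2.3) with some finite $\gamma$. Put
$$\rho=\gamma^2\{(\gamma+p)\log N+\log(1/\alpha)\}.$$

**Theorem 3.2.** *Assume (A1) and (A2). With probability at least $1-2\alpha$, all of the following hold.*

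1. *The confidence set satisfies*
$$\{\theta:D(\theta)=0\}\ \subseteq\ \hat{\mathcal C}\ \subseteq\ \{\theta:D(\theta)\le C_0(s+s(\theta)+1)\rho\}.$$
2. *We have $\hat s\le s$ and $D(\hat\theta)\le C_0(2s+1)\rho$. If every candidate with fewer than $s$ thresholds has $D(\theta)>2C_0s\rho$, then $\hat s=s$.*
3. *Let $I_1,\dots,I_s$ be disjoint intervals such that $t_j$ is the only true threshold inside $I_j$ and $\min_\beta D(I_j,\beta)>2C_0\rho$. Then $\hat s=s$, and $\hat t_j$ lies inside $I_j$ for every $j$.*

The next theorem shows that $D$ is the right measure of difficulty, and that the restrictions in Theorem 3.2 cannot simply be removed.

**Theorem 3.3.** *Assume (A1).*

1. *For every design, true array, honest set $\mathcal C$ and candidate $\theta$,*
$$P(\theta\notin\mathcal C)\le\alpha+\sqrt{2D(\theta)}.$$
2. *For each case below, there are designs with $p=1$ and arbitrarily large $N$, and a candidate $\theta_0$ without thresholds, with the following property. For every honest $\mathcal C$, some model (2.1) of the stated kind has $P(\theta_0\notin\mathcal C)\le\alpha+0.05$.*

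   *(a) (A2) holds with $\gamma=1$ and at most $s$ thresholds, and $D(\theta_0)\ge cs\log N$. Here $s$ is any given even integer in $[2,N^{1/4}]$.*

   *(b) (A2) holds with one threshold and $\gamma$ of order $N^{2/3}$, and $D(\theta_0)\ge cN^{1/3}$.*

   *(c) There is one threshold, $F_1,F_2\in\mathrm{CR}(2)$ have different shapes, and $D(\theta_0)\ge cN^{1/7}$.*

Thus the factor $s\log N$ is necessary, some power of $\gamma$ is necessary, and the common shape in (A2) cannot be omitted. We do not claim that the dependence on $p$ or the exponent of $\gamma$ is optimal.

The two theorems can also be read in terms of sample size. Assume (A2), and suppose that some honest set, possibly designed for the true distribution, excludes $\theta$ with probability $\alpha+1/2$. Then $D(\theta)\ge1/8$. Replicating each design point $R$ times multiplies $D(\theta)$ by $R$. For fixed $p,\gamma,s,s(\theta)$ and $\alpha$, our procedure therefore excludes $\theta$ with probability at least $1-2\alpha$ after $O(\log N)$ replications.

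## 4. Examples

**Example 1: one random inspection is enough.** Put $\vartheta_j=\sigma_j^{-1}(-\beta_j^*,1,-\mu_j)$ and $\kappa_j=\min(1,\|\vartheta_{j+1}-\vartheta_j\|)$. This jump size measures changes in slopes, intercept and scale together. Keep the $Z_i$ fixed, and let $b>0$ and $B\ge1$ be constants.

**(A3)** Each subject has an inspection time $c_i$ such that, within each regime, the vectors $(x_i,c_i)$ are i.i.d. with a density at least $b$ on the unit ball of $\mathbb R^{p+1}$. Also $\|\vartheta_j\|\le B$, $f\ge b$ on $[-2B,2B]$, and $N\le n^B$.

The density condition excludes $Z$ from the regressors in this example.

**Corollary 4.1.** *Assume (A1)–(A3) and take $\alpha=1/n$. There is $C=C(p,\gamma,b,B)$ with the following property. Put $n_j=\lceil C\kappa_j^{-2}\log n\rceil$, and suppose that for every $j$ both regimes adjacent to $t_j$ contain at least $2n_j$ subjects. Then, with probability at least $1-3/n$, $\hat s=s$ and $|\hat t_j-t_j|<n_j$ for all $j$.*

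The number of thresholds may grow with $n$. The signal condition has the order required for short segments in the uncensored Gaussian mean model. The localization bound is larger by a factor $\log n$ than the optimal error for a single location in that model (Verzelen et al., 2023).

In the next two examples $x_i=0$. If subjects also share one schedule, null arrays have equal rows. So if $I$ contains $w$ subjects with true row $u'$ and $w$ others with true row $u''$, the triangle inequality gives
$$D(I,\beta)\ge\tfrac w2h^2(u',u'')\ge\tfrac w4\mathrm{TV}^2(u',u''). \tag{4.1}$$

**Example 2: a guarantee time.** Let the errors be standard exponential, with a location that jumps from $0$ to $\kappa\le1$. Suppose that the common schedule has an inspection in $[\kappa/2,\kappa]$. Failure by that inspection has probability at least $1-e^{-\kappa/2}$ in one regime and zero in the other. Hence $h^2\ge\kappa/6$. By (4.1) and Theorem 3.2, the same procedure locates the threshold to within $O(\rho/\kappa)$ subjects, provided that both regimes are that long.

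**Example 3: an invisible threshold.** Let the errors be standard normal, with a location that jumps from $0$ to $\kappa\in(0,1)$. Inspect the first regime at even integers and the second at odd integers. The true entries $F(2k)$ and $F(2k+1-\kappa)$ increase with the inspection time, so $D(\theta_0)=0$ for a candidate $\theta_0$ without thresholds. No honest procedure detects this threshold with probability above $\alpha$, although one that assumed normality could.

## 5. Discussion

Li and Jin (2018) also asked about correlated failure times and high-dimensional covariates. Our upper bounds extend to both.

Suppose that the subjects form independent clusters of size at most $g$, with arbitrary dependence within clusters. They can be divided into $g$ groups of independent subjects, so Hölder's inequality gives
$$E\exp\Big(\pm\sum_i\phi_{iJ_i}/g\Big)\le\prod_i\big(Ee^{\pm\phi_{iJ_i}}\big)^{1/g}.$$
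With $S_{\mathcal U,\mathcal N}^{1/g}$ in (2.8), the same proofs give Theorems 3.1 and 3.2 with $gC_0$ in place of $C_0$.

If all coefficient vectors are restricted to at most $p_0\ge1$ nonzero entries, only the counts of patches and null sets change. The term $p\log N$ then becomes $p_0\log(pN)$.

The known schedule is a real restriction. Our results do not cover drop-out times that are hidden by an earlier failure, so they do not contain those of Li and Jin. Our optimality is also relative to procedures that are valid for all error laws, as Example 3 illustrates.

Finally, the constants are large and Algorithm 1 is not practical. If only patches with $m\le1$ and $\gamma\le\bar\gamma$ are used, there are $N^{O(p+\bar\gamma)}$ saddle-point problems. Honesty is retained, and so are Theorem 3.2(3) and Corollary 4.1 when the true $\gamma$ is at most $\bar\gamma$. We do not know a fast procedure with the same guarantees.

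## Appendix A. Distortions and patches

For a row or array $u$, write $\Psi u$ for the result of applying $\Psi$ to each entry.

**Lemma A.1.** *Let $\Psi\in C^1[0,1]$ satisfy $\Psi(0)=0$, $\Psi(1)=1$ and $0<\Psi'\le A$. Suppose that $\log\Psi'$ is absolutely continuous and $y(1-y)|(\log\Psi')'(y)|\le\Gamma$ a.e., where $\Gamma\ge1$. Then for any two rows $u,v$ of the same length,*
$$h(\Psi u,\Psi v)\le7\sqrt A\,\Gamma\,h(u,v).$$

*Proof.* Spread the $k$th probability of each row uniformly over $(k-1,k]$. This gives continuous distribution functions $U,V$ whose Hellinger distance is $h=h(u,v)$. The rows $\Psi u,\Psi v$ are obtained by grouping the distributions $\Psi\circ U,\Psi\circ V$, and grouping cannot increase Hellinger distance. It is therefore enough to bound the distance between these two distributions.

Their densities satisfy
$$\Big|\sqrt{\Psi'(U)U'}-\sqrt{\Psi'(V)V'}\Big|\le\sqrt A\,\big|\sqrt{U'}-\sqrt{V'}\big|+\sqrt{\min(U',V')}\,\Big|\sqrt{\Psi'(U)}-\sqrt{\Psi'(V)}\Big|. \tag{A.1}$$
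Put $R=(U+V)/2$ and $g=(U'-V')/(U'+V')$, with $0/0=0$. Define
$$a(t)=\frac{U-V}{U+V}=\frac1{R(t)}\int_{-\infty}^tg\,dR,\qquad \bar a(t)=\frac{V-U}{2-U-V}=\frac1{1-R(t)}\int_t^\infty g\,dR.$$
Hardy's inequality states that $\int_0^1(y^{-1}\int_0^y\varphi)^2dy\le4\int_0^1\varphi^2$. After the substitutions $y=R(t)$ and $y=1-R(t)$, it bounds both $\int a^2dR$ and $\int\bar a^2dR$ by
$$4\int g^2dR=2\int\frac{(U'-V')^2}{U'+V'}\,dt\le8h^2. \tag{A.2}$$

Almost everywhere on $\{\min(U',V')>0\}$ we have $0<U,V<1$. There the assumption on $\Psi$ gives
$$\tfrac12|\log\Psi'(U)-\log\Psi'(V)|\le\tfrac\Gamma2|\operatorname{logit}U-\operatorname{logit}V|\le\Gamma(\operatorname{artanh}|a|+\operatorname{artanh}|\bar a|).$$
We use $|e^y-e^{y'}|\le\max(e^y,e^{y'})\min(1,|y-y'|)$, and $\min(1,\operatorname{artanh}y)\le4y/3$ on $[0,1)$. These yield
$$\Big|\sqrt{\Psi'(U)}-\sqrt{\Psi'(V)}\Big|\le\tfrac43\sqrt A\,\Gamma(|a|+|\bar a|).$$
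Take $L^2$ norms in (A.1), using $\min(U',V')\le R'$ and (A.2). The result is $h(\Psi u,\Psi v)\le\sqrt A(1+16\Gamma/3)h\le7\sqrt A\,\Gamma h$. ∎

A patch can have a very large Hellinger diameter. The next lemma shows that all its members are nevertheless about equally far from each null set.

**Lemma A.2.** *There is an absolute $C_1\ge1$ such that for every $\mathcal U\in\mathcal P(I,m,\gamma)$, every $u\in\mathcal U$ and every $\mathcal N=\mathcal N(I,\beta)$,*
$$H(u,\mathcal N)\le C_1\gamma\,H(\mathcal U,\mathcal N).$$

*Proof.* By continuity, it suffices to show $H(u,\mathcal N)\le C_1\gamma H(u',\mathcal N)$ for $u=(F_1([z_{ik}]))$ and $u'=(F_2([z_{ik}]))$, where now $F_1,F_2$ denote any two members of $\mathcal F(q)$.

Define $\Psi=F_1\circ F_2^{-1}$ on $[y_-,y_+]=[F_2(q_{-L}),F_2(q_L)]$, so that $u=\Psi u'$. Let $y=F_2(z)$ with $z\in[q_l,q_{l+1}]$. By (2.6),
$$\Psi'(y)=\frac{f_1(z)}{f_2(z)}\in[50^{-2},50^2],\qquad|(\log\Psi')'(y)|\le\frac{34}{d_lf_2(z)}\le\frac{1700}{\Lambda'(l)}.$$
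By (2.5), $\Lambda(l-1)\le y\le\Lambda(l+1)$. Since $\Lambda(1-\Lambda)=\gamma\Lambda'$ and $|(\log\Lambda')'|\le1$, we have $y(1-y)\le e\gamma\Lambda'(l)$. Hence $y(1-y)|(\log\Psi')'(y)|\le1700e\gamma$.

Extend $\Psi$ to $[0,y_-]$ by
$$\Psi(y)=\Psi(y_-)\,\psi(y/y_-),\qquad\psi(t)=\frac t{t+\lambda(1-t)},\qquad\lambda=\frac{y_-\Psi'(y_-)}{\Psi(y_-)}.$$
The derivative is continuous at $y_-$ because $\psi'(1)=\lambda$. By (2.5), $\Psi(y_-)/y_-\in[e^{-1},e]$, so $\lambda$ and $1/\lambda$ are bounded by absolute constants. Since $\psi'(t)=\lambda/\{t+\lambda(1-t)\}^2$, both $\Psi'(y)$ and $y|(\log\Psi')'(y)|$ are bounded by absolute constants on $[0,y_-]$. Extend $\Psi$ to $[y_+,1]$ by applying the same construction to $1-\Psi(1-y)$.

Lemma A.1 now applies with $A\le C$ and $\Gamma\le C\gamma$. If $v\in\mathcal N$, then $\Psi v\in\mathcal N$. Summing the squared bound over subjects gives
$$H(u,\mathcal N)\le H(\Psi u',\Psi v)\le C_1\gamma H(u',v).$$
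Minimize over $v$. ∎

**Lemma A.3.** *Let $\gamma\le N$. Every member of $\mathcal M(I,m,\gamma)$ is within $H$-distance $1$ of a patch of type $(m,\gamma)$. Moreover,*
$$\log\sharp\mathcal P(I,m,\gamma)\le C\{\gamma+(m+1)p\}\log N.$$

*Proof.* Let $F\in\mathrm{CR}(\gamma)$ and $Q=F^{-1}\circ\Lambda$. Then $Q'=\Lambda'/f(Q)$, and (2.3) says that $|(\log f(Q))'|\le1$. Hence $|(\log Q')'|\le2$. An affine change of variable, absorbed in the $\mu_j$ and $\sigma_j$, gives $Q(0)=0$ and $Q'(0)=1$.

*The skeleton.* Put $\tau_l=\lfloor\log_2Q'(l)\rfloor-4$, and let $q_l$ be $Q(l)$ rounded down to a multiple of $2^{\tau_l}$. Then $\tau_0=-4$, $q_0=0$, and $|\tau_{l+1}-\tau_l|\le3$ because $e^2<8$. Also
$$0\le Q(l)-q_l\le Q'(l)/16<\tfrac14e^{-1/2}Q'(l)\le Q(l)-Q(l-\tfrac14).$$
Thus $q_l=Q(y_l)$ with $y_l\in[l-\frac14,l]$. So the $q_l$ increase and (2.5) holds.

The interval $[y_l,y_{l+1}]$ has length between $3/4$ and $5/4$. For $y$ in this interval,
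$$\tfrac1{17}\le\tfrac34e^{-5/2}\le \frac{d_l}{Q'(y)}\le\tfrac54e^{5/2}\le17,\qquad e^{-1}\le\frac{\Lambda'(y)}{\Lambda'(l)}\le e.$$
At the point $Q(y)$ we have $f=\Lambda'(y)/Q'(y)$ and $|f'|/f\le1/Q'(y)$, so (2.6) holds. Finally, for $l'\in\{l,l+1\}$,
$$d_l\le17Q'(y_{l'})\le17e^{1/2}\cdot32\cdot2^{\tau_{l'}}\le1000\cdot2^{\tau_{l'}}.$$
So $q$ is a skeleton and the restriction of $F$ lies in $\mathcal F(q)$.

*Rounding.* Each grid step has $F$-mass at most $50\Lambda'(l)/(13N)\le1/N$. By (2.5) and the choice of $L$, each tail beyond $q_{\pm L}$ also has mass at most $1/N$. Hence $|F([z])-F(z)|\le1/N$ for every $z$. Rounding therefore changes row $i$ by at most $K_i/N$ in total variation, and so changes the array by at most $1$ in $H^2$.

*Counting.* Moving outward from $l=0$, (2.4) leaves at most $7$ choices for the next exponent and $1000$ for the next point. There are thus at most $7000^{2L}$ skeletons, and $L\le4\gamma\log N$.

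There are at most $n^m$ partitions. On each part, $z_{ik}$ is linear in $\sigma_j^{-1}(1,\beta_j,\mu_j)\in\mathbb R^{p+2}$. The rounded values are determined by at most $N(26NL+1)$ affine inequalities in this vector. As $L\le N^2$, they can be chosen in at most $N^{C(p+2)}$ ways on each part. Multiplying the counts completes the proof. ∎

The last lemma is the convex testing argument of Le Cam and Birgé, in the form of Goldenshluger, Juditsky and Nemirovski (2015). We include a proof that allows zero probabilities.

**Lemma A.4.** *Scores satisfying (2.7) exist. For any such scores,*
$$E_vS_{\mathcal U,\mathcal N}\le1\quad(v\in\mathcal N),\qquad E_uS_{\mathcal U,\mathcal N}^{-1}\le e^{1-\Delta^2/2}\quad(u\in\mathcal U^+).$$

*Proof.* The set $\mathcal U^+$ is compact, and it is convex because $H^2$ is jointly convex. Its distance from $\mathcal N$ is at least $\Delta/2$.

Fix $u\in\mathcal U^+$ and $v\in\mathcal N$. Take $\phi_{ik}=\frac12\log\{(P_{ik}(u)+\eta)/(P_{ik}(v)+\eta)\}$ and let $\eta\downarrow0$. This gives
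$$\inf_\phi\Phi(\phi;u,v)\le2\sum_i\log\{1-h^2(u_i,v_i)\}\le-2H^2(u,v)\le-\Delta^2/2.$$
The function $\Phi$ is continuous, convex in $\phi$, and concave in $(u,v)$ on a compact convex set. By the minimax theorem (Sion, 1958), $\inf_\phi\max_{u,v}\Phi=\max_{u,v}\inf_\phi\Phi$. Hence (2.7) can be met.

The first inequality of the lemma holds by normalization. The second holds because $\log E_uS_{\mathcal U,\mathcal N}^{-1}=\max_{v\in\mathcal N}\Phi(\phi;u,v)$. ∎

## Appendix B. Proofs of the main results

### B.1. Proof of Theorem 3.1

If $D(I,\beta)=0$, then $ES(I,\beta)\le1$ by Lemma A.4, because the weights in (2.8) sum to at most one. Markov's inequality gives $P(S(I,\beta)\ge M/\alpha)\le\alpha/M$. There are at most $M$ distinct statistics, and the property $D=0$ passes to subintervals. This proves part 1.

For part 2, fix a pair with $D=D(I,\beta)>C_0r$, where $r=r(I)$ and $C_0\ge128C_1^2$. Write $\mathcal N=\mathcal N(I,\beta)$. Let $(m,\gamma)$ attain the minimum in $r$, and put $\epsilon=H(u_I^*,\mathcal M(I,m,\gamma))$. Since $D\le n\le N$, we have $\gamma\le N$.

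By Lemma A.3 there are a patch $\mathcal U$ of type $(m,\gamma)$ and $\tilde u\in\mathcal U$ with
$$H(u_I^*,\tilde u)\le\epsilon+2\le\frac{\sqrt{8r}}\gamma\le\frac{\sqrt D}{4C_1\gamma}. \tag{B.1}$$
Thus $H(\tilde u,\mathcal N)\ge\sqrt D/2$, and Lemma A.2 gives
$$\Delta=H(\mathcal U,\mathcal N)\ge\frac{\sqrt D}{2C_1\gamma}.$$
Together with (B.1), this shows that $u_I^*\in\mathcal U^+$.

Keep only the term for $\mathcal U$ in (2.8). Markov's inequality and Lemma A.4 give
$$P\big(S(I,\beta)<M/\alpha\big)\le\frac M\alpha\,nN\,\sharp\mathcal P(I,m,\gamma)\exp\Big(1-\frac D{8C_1^2\gamma^2}\Big).$$
By Lemma A.3,
$$1+2\log(M/\alpha)+\log\{nN\,\sharp\mathcal P(I,m,\gamma)\}\le Cr/\gamma^2.$$
The probability is therefore at most $\alpha/M$ if $C_0$ is a large enough absolute constant. A union bound over the at most $M$ distinct pairs $(I,\mathcal N)$ proves part 2. ∎

### B.2. Proof of Theorem 3.2

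Work on the intersection of the two events in Theorem 3.1. The first inclusion in part 1 is immediate.

If $m$ true thresholds lie inside $I$, then $u_I^*\in\mathcal M(I,m,\gamma)$, so $r(I)\le(m+1)\rho$. For $\theta\in\hat{\mathcal C}$, add the inequalities $D(I_j,\beta_j)\le C_0r(I_j)$ over its $s(\theta)+1$ intervals. At most $s$ true thresholds lie inside these intervals in total, which gives the second inclusion.

The true parameter belongs to $\hat{\mathcal C}$, so $\hat s\le s$. The rest of part 2 follows from part 1.

In part 3, $(I_j,\beta)$ is rejected for every $\beta$. Hence no interval of $\hat\theta$ contains $I_j$, so an estimated threshold lies inside $I_j$. The $I_j$ are disjoint and $\hat s\le s$, so there is exactly one in each. ∎

### B.3. Proof of Theorem 3.3

Choose $v\in\mathcal N(\theta)$ with $H^2(u^*,v)=D(\theta)$. Squared Hellinger distance is subadditive over products, so $\mathrm{TV}(P_{u^*},P_v)\le\sqrt{2D(\theta)}$. This proves part 1.

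For part 2, take $x_i=0$ and a common schedule. In each case we exhibit a mixture of models that is close in total variation to a model without thresholds. Honesty then bounds the average probability of excluding $\theta_0$. The mixture arguments are standard (see Ingster and Suslina, 2003), and (b) is in the spirit of the step densities of Compton and Valiant (2025).

*(a)* Inspect everyone once, at $0$, so that $N=n$. Let the errors be uniform on $[-1,1]$. Put $w=\lfloor\frac14\log_2n\rfloor$ and $K=\lfloor2n/(sw)\rfloor$. Form $s/2$ disjoint zones, each made of $K$ blocks of $w$ consecutive subjects. In each zone, independently, choose one block uniformly and shift its failure times by $-1$.

The failure probability is $1$ in the chosen blocks and $1/2$ elsewhere. By (4.1), $D(\theta_0)\ge sw/32$. The likelihood ratio of the mixture to the unshifted model has second moment
$$\{1+(2^w-1)/K\}^{s/2}\le\exp(Cn^{-1/4}\log n)\to1.$$
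So the total variation distance tends to zero.

For (b) and (c), let $K$ be large, inspect everyone at $\frac12,1,\frac32,\dots,K+\frac12$, and use two regimes of $w$ subjects each. For independent uniform signs $\xi_1,\dots,\xi_K$ put
$$f_\xi(t)=K^{-1}\{1+a\xi_{\lceil t\rceil}\sin(2\pi t)\},\qquad0<t<K.$$
The two halves of $(k-1,k]$ have probabilities $(1\pm2a\xi_k/\pi)/(2K)$. The ratio $F(1-F)|f'|/f^2$ is at most $\pi aK/\{2(1-a)^2\}$.

*(b)* Take $a=1/2$ and $w=\lfloor\sqrt K/10\rfloor$, so that $\gamma=4K$ is admissible and $N$ is of order $K^{3/2}$. Both regimes have error density $f_\xi$, and the second is shifted by $1$. With probability tending to one, $\xi$ has at least $K/4$ sign changes. The two rows then differ by at least $1/(4\pi)$ in total variation, and (4.1) gives $D(\theta_0)\ge cN^{1/3}$.

The unit intervals containing the unshifted errors are uniform and independent of $\xi$. They are all distinct except with probability at most $2w^2/K\le0.02$. When they are distinct, the halves are chosen by independent fair coins under the mixture. The mixture is thus within $0.02$ of the shifted model with uniform errors, which is within $w/K$ of the unshifted one. Hence some $\xi$ with at least $K/4$ sign changes has the required property.

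*(c)* Take $a=1/K$ and $w=\lfloor K^{5/2}/10\rfloor$, so that $N$ is of order $K^{7/2}$. The first regime is uniform on $(0,K)$ and the second has density $f_\xi$. Both laws are in $\mathrm{CR}(2)$. Their rows differ by $1/(\pi K)$ in total variation, so (4.1) gives $D(\theta_0)\ge w/(4\pi^2K^2)\ge cN^{1/7}$.

Let $\xi'$ be an independent copy of $\xi$. The likelihood ratio of the mixture to the uniform model has second moment
$$E\Big\{1+\frac{4a^2}{\pi^2K}\sum_k\xi_k\xi_k'\Big\}^w\le\exp\Big(\frac{w^2a^4}{2K}\Big)\le e^{1/200}.$$
The total variation distance is at most $\frac12(e^{1/200}-1)^{1/2}<0.05$. ∎

### B.4. Proof of Corollary 4.1

In this proof, $c$ may depend on $p,b,B$, but not on $C$. The intervals $I_j=\{t_j-n_j+1,\dots,t_j+n_j\}$ are disjoint. By Theorem 3.2(3), applied conditionally on the design, it is enough to show that with probability at least $1-1/n$,
$$\min_\beta D(I_j,\beta)\ge cn_j\kappa_j^2\quad\text{for all }j. \tag{B.2}$$
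Indeed, the right side exceeds $2C_0\rho$ when $C$ is large.

Fix $j$, and write $\kappa=\kappa_j$ and $\omega_i=(x_i,c_i)$. In each of the two adjacent regimes, $P(T_i\le c_i)=F(z(\omega_i))$ for an affine function $z$. The difference of the two functions is $a^\top\omega+a_0$, with $\|a\|+|a_0|\ge\kappa$.

Put $\omega_0=\pm a/(2\|a\|)$, with the sign of $a_0$ (either sign if $a_0=0$), and put $\omega_0=0$ if $a=0$. Let $W$ be the ball of radius $1/4$ about $\omega_0$. We can label the two regimes $+$ and $-$ so that $z_+\ge z_-+\kappa/4$ on $W$.

Given $\beta$, let $\nu$ be the unit vector in the direction $(-\beta,1)$. Let $g_\perp$ be the component of the gradient of $z_-$ orthogonal to $\nu$, and put $\eta=\kappa/(16B)$. For integers $0\le l\le1/(16\eta)$ define
$$A_l^+=\{\omega\in W:(l-1)\eta<\nu^\top(\omega-\omega_0)\le l\eta,\ \ g_\perp^\top(\omega-\omega_0)\ge0\},$$
$$A_l^-=\{\omega\in W:l\eta<\nu^\top(\omega-\omega_0)\le(l+1)\eta,\ \ g_\perp^\top(\omega-\omega_0)\le0\}.$$
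Each set is the intersection of $W$ with at most three half-spaces and has probability at least $c\eta$ in either regime.

We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). It implies that, for $m$ i.i.d. points and a class with growth function $\Pi$, every set of probability at least $\pi_0$ contains at least $m\pi_0/2$ points, except with probability at most $4\Pi(2m)e^{-m\pi_0/16}$. Here $\Pi(2m)\le(2m+1)^{3(p+2)}$ and $n_j\eta\ge cC\log n$. For large $C$, with probability at least $1-1/n$ and simultaneously for all $j$, $\beta$ and $l$, the set $A_l^\pm$ therefore contains at least $cn_j\eta$ subjects of $I_j$ from regime $\pm$.

On this event, form at least $cn_j$ disjoint pairs $(i,i')$, with $i$ from regime $+$ in some $A_l^+$ and $i'$ from regime $-$ in the corresponding $A_l^-$. For such a pair,
$$z_+(\omega_i)-z_-(\omega_{i'})\ge\kappa/4-2B\eta=\kappa/8.$$
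So the true failure probability of $i$ at $c_i$ exceeds that of $i'$ at $c_{i'}$ by at least $b\kappa/8$.

On the other hand, $\nu^\top\omega_i<\nu^\top\omega_{i'}$. In every array of $\mathcal N(I_j,\beta)$, the entry of $i$ at $c_i$ is therefore at most that of $i'$ at $c_{i'}$. Since $h^2\ge\mathrm{TV}^2/2$, the pair contributes at least $(b\kappa/8)^2/4$ to $D(I_j,\beta)$. Summing over the pairs proves (B.2). ∎
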